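# CLASSIFYING HYPERPLANES WITH WIDE RELU NETWORKS: THE UNALIGNED NEURONS DECIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two classes are supported on two hyperplanes, a two-layer ReLU network of fixed width and sufficiently small initialization is known to align every neuron with a normal. It then converges to a subspace-distance classifier weighted by the class priors. Alignment can be arbitrarily slow near the intersection of the hyperplanes, and we ask whether the neurons that miss it matter. For unit-norm data, we show that they change the limiting classifier. At a fixed initial parameter norm, as width and time tend to infinity at any relative speed, gradient flow converges to the *unweighted* nearest-subspace classifier. Neurons holding a vanishing share of the squared norm encode half the log-odds of the priors on the intersection, and this equalizes the growth of the two classes. We determine the exact asymptotics of the predictor, the loss, and the classification error, without assuming that the flow converges. The result holds at every initialization scale under the known class-balance condition, and for arbitrary priors below a width-independent scale. In particular, the limits of small initialization and large width do not commute.

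## 1 INTRODUCTION

Neuron alignment is one of the best understood mechanisms of feature learning. From a small initialization, neurons collect around a few directions before they grow, and the network then behaves like a much narrower one (Maennel et al., 2018; Min et al., 2024; Boursier & Flammarion, 2025). This suggests that a few neurons left behind by alignment should have little effect, especially if their share of the parameter norm tends to zero.

Anonymous (2026), henceforth [ADR], provides a setting in which to test this expectation. The classes lie on hyperplanes $S_+$ and $S_-$, and neurons align with their normals, may depart, and realign. The normalized predictor converges to
$$\alpha_+\operatorname{dist}(x,S_-)-\alpha_-\operatorname{dist}(x,S_+),$$
where, for unit-norm data, $\alpha_\pm$ is proportional to the square root of the class prior $\pi_\pm$. The proof needs *every* neuron to align. However, the directions in $K=S_+\cap S_-$ form a saddle of the early dynamics, and a wider network has neurons closer to its stable set. The admissible initialization scale in [ADR] therefore depends on the width in an unspecified way.

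We ask what the network learns if its scale is fixed and its width grows. The answer is:

> *The intersection carries no information about the class supports, but it can store the class priors. A wide network learns to store them there, using a vanishing share of its norm, and its limiting decision boundary no longer depends on them.*

Our main contributions are:

1. We prove that wide networks converge to the unweighted nearest-subspace classifier, with exact rates and constants. For unequal priors this differs from the aligned limit, and its loss constant is strictly smaller.
2. We prove an asymptotically sharp lower bound on the loss of every network of a given norm. We also find a Lyapunov function that replaces the normalized margin in this zero-margin problem.
3. We show that the neurons near the saddle force the two class losses to agree on average. This yields global optimality of the infinite-width flow with no convergence hypothesis.

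**Notation.** We write $|\cdot|$ for the Euclidean norm, $\widehat w=w/|w|$, and $\sigma(u)=\max(u,0)$. Constants in $C$, $O(\cdot)$ and $\lesssim$ may depend on the data and the initialization scale, unless stated otherwise.

## 2 SETUP AND DATA GEOMETRY

**Data model.** We use the two-hyperplane model of [ADR] with unit radii. Let $d\ge3$ and $U=K^\perp$. Write $S_c=K\oplus\operatorname{span}u_c$ for $c\in\{+,-\}$, with unit vectors $u_\pm\in U$ satisfying $\langle u_+,u_-\rangle=\cos\theta$ and $\theta\in(0,\pi/2]$. Let $n_c$ be a unit normal to $S_c$ and $P_c$ the orthogonal projection onto $S_c$. Class $c$ has probability $\pi_c>0$ and is distributed as
$$X_c=V_K+Zu_c,\qquad (V_K,Z)\text{ uniform on the unit sphere of }K\oplus\mathbb R .$$
Here $V_K=\sqrt{1-Z^2}\,\omega$, with $\omega$ uniform on the unit sphere of $K$ and independent of $Z$. Let $\varrho$ be the density of $Z$ at zero, and set
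$$p=\sqrt{\pi_+\pi_-},\qquad \beta=\tfrac12\log\frac{\pi_+}{\pi_-},\qquad \alpha_c=2\sqrt{\frac{\varrho\,\pi_c}{\sin\theta}},\qquad \alpha=\sqrt{\alpha_+\alpha_-}.$$
The balance condition of [ADR] reads
$$\pi_+\cos\theta<\pi_-,\qquad \pi_-\cos\theta<\pi_+. \tag{1}$$

**Network and training dynamics.** The network $f(x)=\sum_{j\le m}v_j\sigma(\langle w_j,x\rangle)$ follows the Clarke subgradient flow of $\mathcal L=\mathbb E\,e^{-Yf(X)}$ from
$$w_j(0)=\frac{\varepsilon}{\sqrt m}\,\bar w_j,\qquad v_j(0)=\frac{\varepsilon}{\sqrt m}\,s_j .$$
The pairs $(s_j,\bar w_j)_{j\ge1}$ are independent and uniform on $\{\pm1\}\times\mathbb S^{d-1}$. Trajectories exist for all time and satisfy $v_j=s_j|w_j|$ ([ADR], Theorem A.1 and Proposition 3). We call $|w_j|^2$ the *mass* of neuron $j$ and put $N=\sum_j|w_j|^2$, so $N(0)=\varepsilon^2$ at every width.

**The aligned limit.** Call a state *fully aligned* if $\widehat w_j\in\{\pm n_{-s_j}\}$ for every $j$ and all four normals are occupied. We use two results of [ADR] for comparison.

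- Every trajectory through a fully aligned state has the asymptotics in the middle column of Table 1 (Theorems C.7 and C.8).
- Under (1), there is $\varepsilon_*(m)>0$ such that, if $\varepsilon/\sqrt m\le\varepsilon_*(m)$, all trajectories reach such a state with probability at least $1-5(3/4)^m$ (Corollary C.2).

## 3 MAIN RESULTS

**Theorem 3.1.** *For every $d\ge3$, $\theta\in(0,\pi/2]$ and $\pi_\pm$, there is $\varepsilon_0\in(0,\infty]$, with $\varepsilon_0=\infty$ under (1), such that the following holds for each $0<\varepsilon<\varepsilon_0$. Almost surely, for every choice of a Clarke trajectory at each width, as $m\to\infty$ and $t\to\infty$ jointly:*

1. ***(Unweighted classifier.)*** *Uniformly on the unit sphere,*
$$\frac{f(x;t)}{\sqrt t}\longrightarrow\alpha\big(\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+)\big).$$
2. ***(Rates.)***
$$\sqrt t\,\mathcal L\to\alpha,\qquad \frac N{\sqrt t}\to4\alpha,\qquad \frac{\mathbb P(Yf(X)\le0)}{\mathcal L}\to\tfrac12|\beta|e^{-|\beta|}.$$
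3. ***(Log-odds on the intersection.)*** *Without normalization, $\mathbb E|f(\omega;t)-\beta|^q\to0$ for every $1\le q<\infty$. After deleting neurons of total mass $o(N)$, the remaining ones lie within angle $o(1)$ of the normals and contribute $o(1)$ to $f(\omega;t)$.*

| Property | After full alignment [ADR] | Wide, at fixed scale |
|---|---|---|
| Weights of the two distances | $\alpha_+,\ \alpha_-$ | both $\sqrt{\alpha_+\alpha_-}$ |
| Limit of $\sqrt t\,\mathcal L$ | $(\alpha_++\alpha_-)/2$ | $\sqrt{\alpha_+\alpha_-}$ |
| Output on the unit sphere of $K$ | $0$ | $\frac12\log(\pi_+/\pi_-)$ |
| Classification error, $\pi_+\ne\pi_-$ | eventually $0$ | $\Theta(t^{-1/2})$ |

Table 1: The two limits. Their predictors agree only for equal priors.

**Corollary 3.2.** *Let $\pi_+\neq\pi_-$ and $\varepsilon<\varepsilon_0$. Almost surely, for all large $m$, no trajectory ever reaches a fully aligned state. Under (1), every valid alignment threshold satisfies $\sqrt m\,\varepsilon_*(m)\to0$.*

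For two lines, [ADR] obtains a threshold proportional to $m^{-1/2}$, and notes that its argument gives no such threshold for hyperplanes. Corollary 3.2 shows that none exists.

The wide limit is the optimal one for its norm.

**Theorem 3.3.** *Every balanced network of mass $N$, at any width, satisfies*
$$\mathcal L\ \ge\ \mathcal L_*(N):=2p\,\mathbb E\,e^{-N\sin\theta\,|Z|/4}.$$
*Moreover $N\mathcal L_*(N)\to4\alpha^2$ as $N\to\infty$. Hence $\mathcal L/\mathcal L_*(N)\to1$ in Theorem 3.1.*

**Why a bounded offset changes the limit.** The late loss comes from samples within distance $O(1/N)$ of $K$, whose margins are of order one. An offset $\beta$ there turns the class weights $\pi_\pm$ into $\pi_\pm e^{\mp\beta}=p$. It costs only bounded mass, yet it changes the growth of the diverging neurons by a constant factor. The price is a thin band of misclassified minority samples.

**Connections with prior work.** Chizat & Bach (2020, Theorems 3 and 5) identify the limit of wide networks as a maximum-margin classifier, assuming that the normalized parameters and residuals converge. Recent extensions of the mean-field theory also assume convergence (Petit et al., 2026). Here convergence is proved. The maximum margin is zero, so it also cannot distinguish the two columns of Table 1.

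With a positive margin, class weights are known to lose their effect asymptotically (Byrd & Lipton, 2019; Xu et al., 2021). The aligned limit shows that this can fail at zero margin, and Theorem 3.1 restores it through a different mechanism. The value $\beta$ is the classical minimizer of $\pi_+e^{-u}+\pi_-e^{u}$ (Friedman et al., 2000). Boursier & Flammarion (2025) give a finite regression dataset on which early alignment traps even infinitely wide networks at a suboptimal point. In our model, width removes the trap.

## 4 THE OPTIMAL NETWORK AND ITS STABILITY

The optimal network gives both classes the residual $r_*=pe^{-\lambda|Z|}$, where $\lambda=N\sin\theta/4$. Linearizing the loss at this residual proves Theorem 3.3. The remainder terms determine the structure of every nearly optimal network (Appendix A.2).

For stability we use the product $\mathcal LN$. Near $K$, stretching the $U$-components of all neurons is almost a change of variables in the data, and it divides the loss by the stretching factor. Combined with homogeneity, this makes $\mathcal LN$ almost nonincreasing. Near its optimal value, $\mathcal LNe^{8\mathcal L}$ is exactly nonincreasing (Appendix A.3).

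This function plays the role of the smoothed margin of Lyu & Li (2020). As in Chizat & Bach (2020, Corollary 4), monotonicity lets us pass from a finite-time approximation by the infinite-width flow to a statement about all later times.

## 5 REACHING THE OPTIMUM: NORMALS AND THE SADDLE

A population of neurons of positive measure cannot outgrow the total mass. This principle underlies the arguments of Chizat & Bach (2020). We apply it quantitatively to two populations.

**Neurons that reach a normal.** These stay in $U$, where their growth bounds the time integral of the residual moments (Appendix B.3).

**Neurons near the saddle.** A neuron of sign $s$ near $K$ grows like $e^{s\Theta(t)}$, where $\Theta$ is approximately a multiple of the accumulated difference of the two class losses. If $s\Theta$ first falls to $-B$, we can only track the neurons that started within about $e^{-B}$ of $K$. Since $K$ has codimension two, their fraction is about $e^{-2B}$. Mass is quadratic, so the exponents match, and the largest positive and negative excursions of $\Theta$ must be almost equal. A large excursion then requires many oscillations, which the decay of the loss rules out (Appendix B.5).

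The optimal network uses only these two kinds of neurons. Convexity therefore turns the two bounds into optimality (Appendix B.6).

## 6 CONCLUSION AND DISCUSSION

In both columns of Table 1, almost all of the mass ends at the same four normals. Nevertheless, the neurons holding the remainder determine how that mass is divided, and hence the decision boundary. Exact alignment and alignment of almost all the mass can lead to different predictors.

**Limitations.** We treat population gradient flow with unit-norm data. For general radial laws the two residual profiles need not have the same shape, and our lower bound does not apply. We do not quantify the required width. Outside (1), we need small initialization, although only in Lemma B.3.

## A RESULTS AND PROOFS THAT APPLY AT EVERY WIDTH

### A.1 Notation and flows

A *network* is a probability measure $\mu$ on pairs $(s,w)\in\{\pm1\}\times\mathbb R^d$, with
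$$f(x)=\int s|w|\,\sigma(\langle w,x\rangle)\,d\mu,\qquad N=\int|w|^2d\mu<\infty .$$
Width $m$ corresponds to the empirical measure of $(s_j,\sqrt m\,w_j)$. Write $w=w_K+w_U$ and $a_c=\langle w,u_c\rangle$. Put $N_K=\int|w_K|^2d\mu$ and $N_U=N-N_K$. Since $a_s=\cos\theta\,a_{-s}\pm\sin\theta\langle w,n_{-s}\rangle$,
$$|a_s|-\cos\theta\,|a_{-s}|\le\sin\theta\,|\langle w,n_{-s}\rangle|. \tag{2}$$

The margin $F_c=cf(X_c)$ and the residual $r_c=\pi_ce^{-F_c}$ are functions of $(V_K,Z)$. Define
$$\mathcal L_c=\mathbb E\,r_c,\qquad R_c=\tfrac12\mathbb E[r_c|Z|],\qquad R=R_++R_-,\qquad h_c(w)=\mathbb E[r_c\,\sigma(\langle w,X_c\rangle)],$$
$$A=\sum_c\mathbb E[r_cF_c],\qquad \mathcal E=\sum_c\mathbb E\big[r_cZ^2(d-1-F_c)_+\big].$$
The function $F_c$ is $N$-Lipschitz. Integrating over a cap of radius $1/(2+N)$ around its minimum gives
$$F_c\ge-C\log(2+N)\qquad\text{whenever }\mathcal L\le1. \tag{3}$$

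A *flow* is a probability measure on pairs $(s,w(\cdot))$, with $|w(0)|=\varepsilon$ and $N(t)$ locally bounded, such that almost every path is locally absolutely continuous and solves
$$\dot w=|w|\,(g_s-g_{-s}),\qquad g_c\in\partial h_c(w),\qquad\text{for a.e. }t. \tag{4}$$
Here $h_c$ is computed from the network at time $t$. Its subgradients have the form $\mathbb E[r_c\sigma'X_c]$, where $\sigma'$ is a measurable choice of ReLU subgradient at $\langle w,X_c\rangle$. Every Clarke trajectory defines a flow ([ADR], Propositions 1 and 3).

Along a path, $\frac d{dt}|w|=h_s(w)-h_{-s}(w)$. Also $\frac d{dt}\sigma(\langle w,x\rangle)=\sigma'\langle\dot w,x\rangle$ for a.e. $t$, whatever the choice of $\sigma'$. Fubini's theorem gives
$$\dot N=2A,\qquad -\dot{\mathcal L}=\int\Big(|\dot w|^2+\big(\tfrac d{dt}|w|\big)^2\Big)d\mu. \tag{5}$$
In particular $|\dot w|\le\mathcal L(0)|w|\le e^{\varepsilon^2}|w|$. On bounded time intervals, all paths are therefore uniformly Lipschitz and bounded away from zero.

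### A.2 The lower bound and its near-equality cases

Put $\lambda=N\sin\theta/4$, $r_*=pe^{-\lambda|Z|}$ and $R_*=\frac12\mathbb E[r_*|Z|]$. Define
$$G_c=F_c-c\beta-\lambda|Z|,\qquad\text{so that}\qquad r_c=r_*e^{-G_c}.$$
The substitution $u=\lambda Z$ shows that, as $N\to\infty$,
$$\mathcal L_*\sim4p\varrho/\lambda=4\alpha^2/N,\qquad R_*\sim p\varrho/\lambda^2 .$$

*Proof of Theorem 3.3.* Let $\psi(u)=e^{-u}-1+u\ge0$. Since $\mathcal L_*=2\mathbb E r_*$,
$$\mathcal L-\mathcal L_*=\sum_c\mathbb E[r_*\psi(G_c)]+NR_*\sin\theta-\mathbb E\big[r_*(f(X_+)-f(X_-))\big].$$
Averaging over the signs of $V_K$ and $Z$ gives
$$\mathbb E[r_*\sigma(\langle w,X_c\rangle)]=\tfrac12\mathbb E\big[r_*\max(|\langle w_K,V_K\rangle|,|a_cZ|)\big]. \tag{6}$$
For $|w|=1$, (2) shows that the maximum for $c=s$ exceeds the maximum for $c=-s$ by at most
$$\sin\theta\,|\langle w,n_{-s}\rangle|\,|Z|\,\mathbf 1\{|\langle w_K,V_K\rangle|<|Z|\}.$$
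Set $q(w)=\mathbb E[r_*|Z|\mathbf 1\{|\langle\widehat w_K,V_K\rangle|\ge|Z|\}]/(2R_*)\in[0,1]$, where $\widehat w_K=w_K/|w|$. Integrating over neurons yields
$$\mathcal L-\mathcal L_*\ \ge\ \sum_c\mathbb E[r_*\psi(G_c)]+R_*\sin\theta\int|w|^2\Big(1-|\langle\widehat w,n_{-s}\rangle|\,(1-q(w))\Big)d\mu. \tag{7}$$
Both terms are nonnegative. □

**Proposition A.1** (Nearly optimal networks)**.** *Suppose a sequence of networks satisfies $\mathcal L\to0$ and $\limsup\mathcal LN\le4\alpha^2$. Then $N\to\infty$, $\mathcal LN\to4\alpha^2$, and:*

1. *Outside a set of neurons of mass $o(N)$, uniformly, $\widehat w=\pm n_{-s}+o(1)$ and $|w_K|=o(|w|/N)$. Each of the four normals receives mass $N/4+o(N)$.*
2. *$f(\omega)\to\beta$ in every $L^q$ with $q<\infty$.*
3. *Eventually $\mathcal E\le\mathcal L^2$.*
4. *$\mathbb P(Yf(X)\le0)/\mathcal L\to\frac12|\beta|e^{-|\beta|}$.*

*Proof.* Theorem 3.3 gives $N\to\infty$, $\mathcal LN\to4\alpha^2$ and $\mathcal L-\mathcal L_*=o(1/N)$.

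**Locate the neurons.** Since $R_*\asymp N^{-2}$, the integral in (7) is $o(N)$. If $|\widehat w_K|\ge\eta/\lambda$ for a fixed $\eta>0$, then
$$q(w)\ge\mathbb E\int_0^{\eta|\omega_1|}ue^{-u}\,du-o(1),$$
where $\omega_1$ is a coordinate of $\omega$. The expectation is positive. Letting $\eta\to0$ slowly gives the first assertion of item 1.

**Expand the margin.** Let $N_c^\tau$ be the mass of the retained neurons with $s=c$ and $\operatorname{sign}a_c=\tau$. The discarded neurons contribute $o(N|Z|)$ to $f(X_c)-f(V_K)$. For a retained neuron,
$$\sigma(\langle w,X_c\rangle)-\sigma(\langle w,V_K\rangle)=\sigma(a_cZ)+o(|w|/N),$$
with $|a_s|=(\sin\theta+o(1))|w|$ and $a_{-s}=o(|w|)$. Thus, uniformly on the sphere,
$$F_c=cf(V_K)+\frac{4N_c^{\operatorname{sign}Z}}{N}\,\lambda|Z|+o(1+\lambda|Z|). \tag{8}$$

**Identify the slopes and the offset.** Condition on $0<\tau Z\le1/\lambda$. There $f(V_K)=f(\omega)+O(NZ^2)$, so
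$$G_c=c(f(\omega)-\beta)+(4N_c^\tau/N-1)\,\lambda|Z|+o(1).$$
By (7), $G_c\to0$ in conditional probability. The variable $\lambda|Z|$ is independent of $\omega$ and asymptotically uniform on $[0,1]$. Hence its coefficient tends to zero, and then $f(\omega)\to\beta$ in probability. This completes item 1.

On the same event, $F_c\le cf(\omega)+2$ eventually. So $\mathbb E e^{-cf(\omega)}\lesssim\lambda\mathcal L\lesssim1$ for both $c$, and item 2 follows by uniform integrability.

**Locate the small margins.** Applying (3) to both classes on $K$ gives $|f(\omega)|\lesssim\log N$. By (8), the set $\{F_c\le d-1\}$ lies in $\{|Z|\le C\log N/N\}$. With (3), this gives $\mathcal E\lesssim\mathcal L\log^3N/N^2$, which proves item 3.

On this band, $f(V_K)=f(\omega)+o(1)$ and the density of $Z$ is $\varrho+o(1)$. Therefore (8) and item 2 give $\lambda\,\mathbb P(F_c\le0)\to2\varrho(-c\beta)_+$. Since $\min_c\pi_c=pe^{-|\beta|}$ and $\lambda\mathcal L\to4p\varrho$, item 4 follows. □

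### A.3 Monotonicity of loss times mass

**Lemma A.2.** *Along every flow, for almost every $t$,*
$$J:=\tfrac12\dot N_U\ge\mathcal L-\mathcal E,\qquad -\dot{\mathcal L}\ge\frac{2\max(A^2,J^2)}N, \tag{9}$$
$$\frac d{dt}\log(\mathcal LN)\le\frac{4\mathcal E-2|A-\mathcal L|}{N}. \tag{10}$$

*Proof.* **Integrate by parts.** Extend $F_c$ homogeneously to $K\oplus\mathbb R$. By (4),
$$J=\int\langle w_U,\dot w\rangle\,d\mu=\sum_c\mathbb E[r_cZ\,\partial_ZF_c].$$
The choice of $\sigma'$ matters only when $P_cw=0$, and then $a_c=0$. Let $\zeta$ be the spherical gradient of $Z^2/2$, whose divergence is $1-(d-1)Z^2$. Euler's identity gives $Z\partial_ZF_c=\langle\zeta,\nabla F_c\rangle+Z^2F_c$. Since $\nabla r_c=-r_c\nabla F_c$,
$$J=\mathcal L+\sum_c\mathbb E\big[r_cZ^2(F_c-d+1)\big]\ge\mathcal L-\mathcal E .$$

**Bound the dissipation.** Split $\dot w$ into radial and tangential parts. The integrand in (5) is $I=2|\dot w_{\rm rad}|^2+|\dot w_{\rm tan}|^2$. The corresponding parts of $w_U$ have lengths $|w_U|^2/|w|$ and $|w_U||w_K|/|w|$. Therefore
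$$\langle w_U,\dot w\rangle^2\le I\,\frac{|w_U|^4/2+|w_U|^2|w_K|^2}{|w|^2}\le\frac{I|w|^2}2 .$$
Also $\langle w,\dot w\rangle^2\le I|w|^2/2$. Cauchy–Schwarz in $\mu$ gives (9).

**Combine.** Let $M=\max(|A|,|J|)\ge\max(A,\mathcal L)-\mathcal E$. Then
$$\frac{M^2}{\mathcal L}-A\ge2M-\mathcal L-A\ge|A-\mathcal L|-2\mathcal E .$$
Substituting into $\frac d{dt}\log(\mathcal LN)\le-\frac2N(M^2/\mathcal L-A)$ proves (10). □

**Lemma A.3** (Stability near the optimum)**.** *There is $\delta_0>0$, depending only on the data, with the following property. If a flow satisfies $\mathcal L<\delta_0$ and $\mathcal LNe^{8\mathcal L}<4\alpha^2+\delta_0$ at time $T$, then*
$$\frac d{dt}\log\big(\mathcal LNe^{8\mathcal L}\big)\le-\frac{2|A-\mathcal L|}N\qquad\text{for a.e. }t\ge T .$$

*Proof.* There is $\delta_0\le1/2$ such that every network with $\mathcal L\le\delta_0$ and $\mathcal LN\le4\alpha^2+\delta_0$ has $\mathcal E\le\mathcal L^2$. Otherwise a sequence of counterexamples would contradict Proposition A.1.

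In this region (9) gives $J\ge\mathcal L/2$ and $-\dot{\mathcal L}\ge\mathcal L^2/(2N)$. Hence $4\mathcal E/N\le-8\dot{\mathcal L}$, and (10) gives the claimed inequality. That inequality and $\dot{\mathcal L}\le0$ prevent exit from the region. □

## B PROOFS SPECIFIC TO INFINITE WIDTH

An *infinite-width flow* is a flow with $(s,\widehat w(0))$ uniformly distributed. It has $f(\cdot;0)=0$, so $\mathcal L\le1$ at all times.

### B.1 Neuron equations under symmetry

The group $O(K)\times\{\pm I_U\}$ preserves the data distribution and maps flows to flows. Suppose the network is invariant under this group. Then $r_c$ depends only on $|Z|$, and (6) holds with $r_c$ in place of $r_*$.

Let $\kappa=|w_K|$ and let $V_1$ be a coordinate of $V_K$. If $P_cw\ne0$, differentiation gives $g_c=k_cw_K/\kappa+z_cu_c$, where
$$k_c=\tfrac12\mathbb E\big[r_c|V_1|\mathbf 1\{\kappa|V_1|>|a_cZ|\}\big],\qquad z_c=\tfrac12\operatorname{sign}(a_c)\,\mathbb E\big[r_c|Z|\mathbf 1\{\kappa|V_1|<|a_cZ|\}\big]. \tag{11}$$
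The first term of $g_c$ is absent when $\kappa=0$. If $P_cw=0$, put $z_c=\langle g_c,u_c\rangle$.

**Lemma B.1.** *While the network is invariant, the quantity $|a_{-s}|-\cos\theta|a_s|$ is nonincreasing along each path. The quantity $\xi=|a_s|-\cos\theta|a_{-s}|$ satisfies $\dot\xi\ge\sin^2\theta\,|w||z_s|$.*

*Proof.* By (4), $\dot a_s=|w|(z_s-\cos\theta\,z_{-s})$ and $\dot a_{-s}=|w|(\cos\theta\,z_s-z_{-s})$. Thus, almost everywhere,
$$\tfrac d{dt}|a_s|\ge|w|\big(|z_s|-\cos\theta|z_{-s}|\big),\qquad \tfrac d{dt}|a_{-s}|\le|w|\big(\cos\theta|z_s|-|z_{-s}|\big).$$
Where $a_c\neq0$, this uses the sign of $z_c$. On the zero set of $a_c$ we have $\dot a_c=0$ almost everywhere, and then both sides of the corresponding inequality vanish. Linear combinations give the two claims. □

### B.2 Uniqueness and the large-width limit

We use three standard facts about bounded upper semicontinuous differential inclusions with nonempty compact convex values (Aubin & Cellina, 1984, Sections 1.4, 2.1 and 2.2):

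- Solutions exist from every point.
- The set reachable from one point at a fixed time is compact and connected.
- A uniform limit of equi-Lipschitz paths is a solution if their positions and velocities approach the graph of the field.

The argument below combines contractive and expansive one-sided Lipschitz estimates. Lions & Seeger (2023) develop the general theory of these two regimes.

**Proposition B.2.** *There is exactly one infinite-width flow, and it is invariant. If the initial empirical measures of a sequence of finite-width flows converge weakly to the uniform law, then their values $\mathcal L(t)$ and $N(t)$ converge to those of this flow for each $t$.*

*Proof.* **Compactness.** The finite-width flows are tight on path space by Arzelà–Ascoli. Along a convergent subsequence, $f$ and $h_c$ converge locally uniformly, so limits of subgradients are subgradients. Every path in the support of the limit is a locally uniform limit of finite-width paths, and hence solves (4). The limit is thus an infinite-width flow. It remains to prove uniqueness, which also gives invariance.

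Suppose $T<\infty$ is the largest time such that all infinite-width flows have the same law on $[0,T]$. This common law is invariant. Constants below may depend on $T$, but not on the length $\tau\le1$ of the next time interval.

**One-sided estimates.** The direction $x=\widehat w$ solves
$$\dot x=g_s-g_{-s}-(h_s-h_{-s})(x)\,x. \tag{12}$$
The gates of $x$ and $x'$ differ on class $c$ with probability $O(|x-x'|/|P_cx|)$. The same bound therefore holds for $|g_c-g_c'|$. Moreover, $\partial h_c$ is monotone.

Let $x$ solve (12), and let $x'$ solve it up to a tangential error of size at most $\eta$. For each $\delta>0$ we obtain
$$\tfrac d{dt}|x-x'|\le C_\delta|x-x'|+\eta\qquad\text{if }|P_sx|\ge\delta, \tag{13}$$
$$\tfrac d{dt}|x-x'|\ge-C_\delta|x-x'|-\eta\qquad\text{if }|P_{-s}x|\ge\delta. \tag{14}$$
Fix $\delta\le\frac12\sin\theta$ so small that every unit vector with $|P_sx|\le5\delta$ has $|a_{-s}|-\cos\theta|a_s|\ge\frac12\sin\theta$.

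**The density is bounded near the same-class normals.** Consider the neurons with $|P_sx(T)|\le2\delta$. By Lemma B.1, their $|P_{-s}x|$ is bounded below throughout $[0,T]$. For two of them with the same sign, (14) gives $|x(0)-x'(0)|\le C|x(T)-x'(T)|$. Since $x(0)$ is uniform, $x(T)$ has bounded density on $\{|P_sx|\le2\delta\}$.

**Compare two flows.** Couple them so that signs agree and paths agree on $[0,T]$. Let $\Delta=\sup_{[T,T+\tau]}\mathbb E|w-w'|$, and suppose $\Delta>0$. Their residuals differ uniformly by $O(\Delta)$. So $x'$ solves the first flow's equation (12) with error at most $\eta=C\Delta$.

Choose $\tau$ so small that $\rho:=\eta\tau\le\delta$ and all such perturbed solutions move by at most $\delta$. Fix $t\in[T,T+\tau]$ and write $x_0=x(T)$. If $|P_sx_0|>2\delta$, then (13) gives $|x(t)-x'(t)|\le C\rho$.

If $|P_sx_0|\le2\delta$, let $\mathcal R(x_0)$ be the set reachable at time $t$ by all perturbed solutions. It contains $x(t)$ and $x'(t)$. Since it is connected, its $\rho$-neighborhood in $\mathbb S^{d-1}$ has volume at least $C^{-1}\rho^{d-2}\operatorname{diam}\mathcal R(x_0)$.

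By (14), solving (12) backward from $t$ to $T$ defines a Lipschitz map $\Xi$ on $\{|P_sy|\le4\delta\}$. Again by (14), $\Xi$ sends this neighborhood into the ball of radius $C\rho$ around $x_0$. Hence
$$|x(t)-x'(t)|\le C\rho^{2-d}\operatorname{vol}\{y:|\Xi(y)-x_0|\le C\rho\}.$$
By Fubini, the integral of the right side over $x_0$ is at most $C\rho^{2-d}\rho^{d-1}=C\rho$.

The density bound now gives $\mathbb E|x(t)-x'(t)|\le C\tau\Delta$. Since $\frac d{dt}\log|w|=(h_s-h_{-s})(x)$ is Lipschitz in $x$ and in the residuals, we get $\Delta\le C\tau\Delta$. This is impossible for small $\tau$, chosen independently of the two flows. All flows therefore agree beyond $T$, a contradiction. □

For the rest of Appendix B we consider this unique flow.

### B.3 Neurons that reach a normal

**Lemma B.3.** *There is $\varepsilon_0\in(0,\infty]$, with $\varepsilon_0=\infty$ under (1), such that for $\varepsilon<\varepsilon_0$ and each sign $s$, a set of neurons of sign $s$ with positive measure reaches $\pm n_{-s}$ in bounded time.*

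*Proof.* Constants in this proof do not depend on $\varepsilon$. Put $M_c=\pi_c\mathbb E\sigma(Z)$ and $\chi=|P_{-s}w|$. Where $\chi>0$, (4) gives
$$\dot\chi\le|w|\Big(|P_{-s}g_s|-\mathbb E\sigma(Z)\min r_{-s}\Big). \tag{15}$$

**The case $\pi_{-s}>\pi_s\cos\theta$.** This is the local attraction argument of [ADR, Lemma 16]. At $t=0$ and $\widehat w=n_{-s}$, the bracket in (15) equals $M_s\cos\theta-M_{-s}<0$. It is continuous near this point. Since speeds are bounded, all neurons starting in a small cap around $n_{-s}$ reach $\chi=0$. This holds for every $\varepsilon$.

By symmetry, it remains to treat $s=+$ when $\pi_-\le\pi_+\cos\theta$. We fix a large constant $Q$, to be chosen from the data in the last step.

**The positive neurons grow first.** On the sphere, let $\Phi(x)=M_+|P_+x|-M_-|P_-x|$ and $\phi=\max\Phi$. Evaluate $\Phi$ in the directions $M_+u_+-M_-u_-$ and $n_-$, and use $\|P_+-P_-\|=\sin\theta$. This gives
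$$\phi\ge|M_+u_+-M_-u_-|>M_+-M_-,\qquad \phi\ge M_+\sin\theta>M_-\sin\theta\ge\max(-\Phi).$$
If $|a_+|\le|a_-|$, then $\Phi\le M_+-M_-$. Thus $\xi=|a_+|-\cos\theta|a_-|$ is bounded below by a positive constant on $\Omega=\{\Phi>\phi-\eta\}$, for all small $\eta$.

By Sard's theorem, we can choose an arbitrarily small $\eta$ such that the level $\phi-\eta$ contains no normal and no critical point. While $N\le\delta$, the velocities $\dot w/|w|$ differ by $O(\delta)$ from their values at $f=0$. For small $\delta=\delta(\eta)$, the set $\Omega$ is therefore forward invariant for positive neurons, and $\frac d{dt}\log|w|$ is within $\eta$ of $s\Phi(\widehat w)$.

Let $\varepsilon\to0$ with $\eta$ fixed. The first time $t_1$ at which $N=\delta$ satisfies
$$t_1=\big(1/\phi+O(\eta)+o(1)\big)\log(1/\varepsilon).$$
At that time, the positive neurons started in $\Omega$ have $\xi\ge\varepsilon^{O(\eta)+o(1)}$.

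While $N\le Q$ we have $r_+\ge\pi_+e^{-Q}$, so (11) gives $|z_+|\ge M_+e^{-Q}|a_+|/|w|$. By Lemma B.1, $\xi$ then grows exponentially at a rate independent of $\eta$. Hence $N$ reaches $Q$ at a time
$$t_2\le t_1+(O(\eta)+o(1))\log(1/\varepsilon).$$
All growth rates are at most $\mathcal L\le1$. Up to time $t_2+1$, a negative neuron therefore has
$$\log|w|\le\log\varepsilon+(M_-\sin\theta+\eta)t_1+(t_2+1-t_1).$$
For small $\eta$ this tends to $-\infty$. So for small $\varepsilon$, the negative neurons have mass at most $1$ on $[t_2,t_2+1]$.

**The normal becomes attracting.** In this step, constants are independent of $Q$. On $[t_2,t_2+1]$ we have $N\ge Q/e^2$ and $f\ge-1$ on the unit sphere, so $r_-\ge\pi_-/e$. Jensen's inequality gives $\pi_-e^{\mathbb Ef(X_-)}\le1$, and hence
$$\int_{s=+}|w||P_-w|\,d\mu\le C. \tag{16}$$
Since $|a_+|\ge\sin\theta|w|-2|P_-w|$, we get $\int_{s=+}|w||a_+|\,d\mu\ge Q/C$ for large $Q$. Averaging over the signs of $w_K$ and $w_U$, as in (6), gives $f(X_+)\ge Q|Z|/C-1$. Thus $|g_+|\le\mathcal L_+\le C/Q$.

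For large $Q$, (15) now yields $\dot\chi\le-M_-|w|/(2e)$ for positive neurons. By (16), a set of them with positive measure has $\chi\le C|w|/Q$ at time $t_2$. If $Q$ is large enough, these reach $\chi=0$ before $t_2+1$. □

From now on, $\varepsilon<\varepsilon_0$ is fixed.

**Lemma B.4.** *For all $t\ge0$, $\ \sin\theta\int_0^tR\le\log N(t)+C$.*

*Proof.* Suppose a neuron of sign $s$ is at $\pm n_{-s}$ at time $t_0$. By Lemma B.1, $|a_s|\ge\xi(t_0)>0$ afterwards. On bounded intervals, (11) gives $\dot\kappa\le|w|k_s\le C\kappa$, so $\kappa$ stays zero.

It follows that $|z_s|=R_s$. Lemma B.1 and (2) then give $\dot\xi\ge\sin\theta\,R_s\,\xi$. By Lemma B.3, $N(t)\gtrsim\exp(2\sin\theta\int_0^tR_s)$ for each $s$. Take the geometric mean of the two bounds. □

### B.4 The scaling law

**Proposition B.5.** *There is $\Psi\in[4\alpha^2,\infty)$ such that*
$$N\sim2\sqrt{\Psi t},\qquad \mathcal L\sim\tfrac12\sqrt{\Psi/t},\qquad N_K=o(\sqrt t),\qquad \int_1^\infty\frac{|A-\mathcal L|}{\sqrt t}\,dt<\infty .$$

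*Proof.* By (9), $-\dot{\mathcal L}\ge2(\frac d{dt}\sqrt N)^2$, so $N\lesssim1+t$. By (3), $\mathcal E\lesssim R\log(2+t)$. Lemma B.4 gives
$$\int_0^tR\lesssim\log(2+t),\qquad \int_0^t\mathcal E\lesssim\log^2(2+t). \tag{17}$$
Integrating the first inequality in (9), we obtain
$$N\ge N_U\ge2\int_0^t\mathcal L-C\log^2(2+t). \tag{18}$$
Theorem 3.3 gives $\int_0^t\mathcal L\ge t\mathcal L(t)\gtrsim t/(1+N(t))$. Hence $N\gtrsim\sqrt t$ for large $t$. Summing (17) over dyadic intervals shows that $\int^\infty\mathcal E/N<\infty$.

Theorem 3.3 also gives $\liminf\mathcal LN\ge4\alpha^2$. By (10), $\mathcal LN$ therefore converges to a finite $\Psi\ge4\alpha^2$, and $\int^\infty|A-\mathcal L|/N<\infty$. In the identity
$$\frac d{dt}N^2=4\mathcal LN+\frac{4(A-\mathcal L)}N\,N^2, \tag{19}$$
the coefficient of $N^2$ is integrable. Variation of constants gives $N^2\sim4\Psi t$, and the rate for $\mathcal L$ follows. Finally, the right side of (18) is asymptotic to $2\sqrt{\Psi t}$. Thus $N_K=N-N_U=o(\sqrt t)$. □

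### B.5 Neurons near the saddle balance the classes

**Proposition B.6.** $\displaystyle\int_1^T\frac{\mathcal L_+-\mathcal L_-}{\sqrt t}\,dt=o(\log T)$.

*Proof.* Let $H_c=\frac12\mathbb E[r_c|V_1|]$, which is the value of $h_c$ on the unit sphere of $K$. Define
$$\Theta(t)=\int_0^t(H_+-H_-),\qquad B_s(t)=\max_{[0,t]}s\Theta\ge0,$$
$$\Lambda=2+\sqrt N+\sqrt{NN_K},\qquad W(t)=\log(2+t)+\int_0^t\Lambda R .$$
Proposition B.5 gives $\Lambda=o(\sqrt t)$. By Fubini and (17),
$$\int_1^TW\,t^{-3/2}\,dt\le C+2\int_1^T\frac{\Lambda}{\sqrt t}\,R\,dt=o(\log T). \tag{20}$$

**Step 1: the transverse force near $K$.** We claim that, for $\kappa>0$,
$$|z_c|\le C\Lambda R_c\,b,\qquad b:=|w_U|/\kappa. \tag{21}$$
By (11), $|z_c|\le\frac12\mathbb E[r_c|Z|\mathbf 1\{|V_1|<b\}]$. On $\{|V_K|>1/\Lambda\}$, the probability of $|V_1|<b$ given $Z$ is at most $C\Lambda b$.

On the remaining polar caps, where $|V_K|\le1/\Lambda$, we have
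$$|f(X_c)-f(\operatorname{sign}(Z)u_c)|\le\sqrt{NN_K}\,|V_K|+N|V_K|^2\le2 .$$
So $r_c|Z|$ varies there by a bounded factor. Given either cap, the probability of $|V_1|<b$ is again at most $C\Lambda b$. This proves (21).

**Step 2: motion near $K$.** While $|w_U|\le\kappa$, (11) gives
$$0\le H_c-k_c\le R_c,\qquad 0\le h_c(w)-\kappa H_c\le\kappa R_c .$$
Hence $\dot\kappa=|w|(s\dot\Theta+O(R))$ and $\frac d{dt}|w|=\kappa(s\dot\Theta+O(R))$. Adding these, and using (21) for $w_U$, we get
$$\frac d{dt}\log(\kappa+|w|)=s\dot\Theta+O(R),\qquad |\dot w_U|\le C\Lambda R\,|w_U| . \tag{22}$$

**Step 3: the two extreme excursions almost agree.** Fix $t$ and $s$. Consider the neurons of sign $s$ with
$$|w_U(0)|\le\varepsilon\exp\big(-B_{-s}(t)-C_1W(t)\big).$$
At times $t'\le t$, up to the first time that $|w_U|=\kappa$, (22) gives
$$\kappa(t')\ge\tfrac\varepsilon3\,e^{s\Theta(t')-CW(t)},\qquad |w_U(t')|\le|w_U(0)|\,e^{CW(t)} .$$
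Since $s\Theta(t')\ge-B_{-s}(t)$, a large constant $C_1$ ensures that $|w_U|<\kappa$ on all of $[0,t]$.

Because $\dim U=2$, these neurons have measure at least $C^{-1}e^{-2B_{-s}(t)-2C_1W(t)}$. At a time $t'\le t$ with $s\Theta(t')=B_s(t)$, we obtain
$$C(1+t)\ge N(t')\ge\exp\big(2B_s(t)-2B_{-s}(t)-CW(t)\big).$$
This holds for both signs, so for a constant $C_2$,
$$|B_+(t)-B_-(t)|\le C_2W(t)\qquad\text{for all }t. \tag{23}$$

**Step 4: a large excursion requires a large variation.** Fix $t\ge1$ and $s$. Put $D=C_2W(t)$ and $n=\lfloor B_s(t)/(3D)\rfloor$. For $0\le j\le n$, let $t_j$ be the first time at which $s\Theta=3jD$. Since $W$ is increasing, (23) gives, for $j<n$,
$$B_{-s}(t_{j+1})\ge3jD+2D>B_{-s}(t_j).$$
So $s\Theta$ is negative somewhere in $(t_j,t_{j+1})$, and its variation on this interval is at least $3(j+1)D$. The total variation on $[0,t]$ is thus at least $3Dn^2/2$. It is also at most $\int_0^t\mathcal L\lesssim\sqrt t$. Since $B_s(t)\le3D(n+1)$ for each $s$,
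$$|\Theta(t)|\lesssim W(t)+t^{1/4}\sqrt{W(t)} .$$

**Step 5: average.** By (20) and Cauchy–Schwarz, $\int_1^T|\Theta|\,t^{-3/2}dt=o(\log T)$. Also $\Theta(T)=O(\sqrt T)$. Integration by parts gives
$$\int_1^T(H_+-H_-)\,t^{-1/2}dt=o(\log T).$$
Finally, $H_c=\frac12\mathbb E|\omega_1|\,(\mathcal L_c+O(R_c))$, and $\int_1^\infty R\,t^{-1/2}dt<\infty$ by (17). □

### B.6 Optimality

**Theorem B.7.** *The infinite-width flow satisfies $\mathcal L\to0$ and $\mathcal LN\to4\alpha^2$.*

*Proof.* Pointwise, $r_*=r_ce^{G_c}\ge r_c(1+G_c)$. Taking expectations and summing over $c$ gives
$$\mathcal L-\mathcal L_*(N)\le\tfrac12N\sin\theta\,R-A+\beta(\mathcal L_+-\mathcal L_-).$$
Multiply by $t^{-1/2}$, integrate over $[1,T]$, divide by $\log T$, and let $T\to\infty$.

By Proposition B.5, the left side tends to $(\Psi-4\alpha^2)/(2\sqrt\Psi)$. On the right, $N/(2\sqrt t)\to\sqrt\Psi$, and Lemma B.4 gives $\sin\theta\int_0^TR\le\frac12\log T+C$. So the first term has limit superior at most $\sqrt\Psi/2$. The second term tends to $-\sqrt\Psi/2$ by Proposition B.5. The third tends to zero by Proposition B.6.

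Hence $\Psi\le4\alpha^2$, and Proposition B.5 gives equality. □

## C PROOFS OF THE MAIN RESULTS

*Proof of Theorem 3.1.* Take $\varepsilon_0$ from Lemma B.3. Almost surely, the initial empirical measures converge weakly to the uniform law. The rest of the argument is deterministic.

**Enter the stable region.** Let $0<\eta<\delta_0$. By Theorem B.7, there is a time $T$ at which the infinite-width flow satisfies
$$\mathcal L<\eta,\qquad \mathcal LNe^{8\mathcal L}<4\alpha^2+\eta .$$
By Proposition B.2, the chosen finite-width trajectories satisfy the same inequalities at time $T$ for all large $m$. By Lemma A.3, they satisfy them for all $t\ge T$.

Thus Proposition A.1 applies along every sequence $(m_j,t_j)\to(\infty,\infty)$. It gives item 3, the error ratio in item 2, the limit $\mathcal LN\to4\alpha^2$, and the uniform convergence
$$\frac{f(x)}N\longrightarrow\tfrac14\big(|\langle n_-,x\rangle|-|\langle n_+,x\rangle|\big).$$

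**Recover the time scale.** Write $o_\eta(1)$ for quantities that vanish as $\eta\to0$, uniformly over $t\ge T$ and large $m$. Since $\mathcal L<\eta$, Theorem 3.3 gives $\mathcal LN\ge4\alpha^2-o_\eta(1)$. Integrating the inequality in Lemma A.3 therefore gives
$$\int_T^\infty\frac{|A-\mathcal L|}N\,dt=o_\eta(1).$$
Identity (19) holds for every flow, so
$$N(t)^2=(1+o_\eta(1))\big(N(T)^2+16\alpha^2(t-T)\big).$$
The values $N(T)$ are bounded in $m$. Hence $N/\sqrt t\to4\alpha$ in the joint limit, which completes items 1 and 2. □

*Proof of Corollary 3.2.* Suppose that, for infinitely many $m$, some trajectory reaches a fully aligned state. By [ADR, Theorem C.8], each such trajectory has $\sqrt t\,\mathcal L\to(\alpha_++\alpha_-)/2$. This exceeds $\alpha$ because $\pi_+\ne\pi_-$. Evaluating these trajectories at sufficiently large times $t_m$ contradicts Theorem 3.1.

Now assume (1), so that $\varepsilon_0=\infty$. Suppose $\sqrt m\,\varepsilon_*(m)\ge\varepsilon>0$ along a subsequence. The failure probabilities $5(3/4)^m$ are summable. By Borel–Cantelli, almost surely all large widths in the subsequence reach a fully aligned state from scale $\varepsilon$. This contradicts the first assertion. □
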